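\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\dd{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Limits of the Dirichlet-Neumann and Neumann-Neumann Methods for State Constrained Elliptic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Dirichlet-Neumann (DN) and Neumann-Neumann (NN) methods for Poisson control with $H^{-1}$ regularization, a bounded target and the state constraint $y\ge0$. The domain is the unit cube in dimension $d\le3$, cut into two boxes. Without the constraint, both methods converge in two iterations for a symmetric cut and a suitable relaxation parameter. With the constraint, we show that no constant parameter makes them converge for all targets. For the DN method with the best constant parameter, the worst-case root mean square error over iterations $n$ to $2n-1$ has exact order $(\log n/n)^2$. The lower bound also holds for a constraint-preserving form of the NN method. For $d=2$, we construct one smooth target for which the DN method fails to converge locally for every constant parameter in $(0,1)$.
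\end{abstract}

\section{Introduction}\label{sec:1}
Let $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$, and let a control $u$ act on a state $y$ through
\begin{equation}\label{eq:poisson}
    -\Delta y=u \quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega.
\end{equation}
Given a target $\hat y\in L^\infty(\Omega)$ and $\nu>0$, we want to minimize
\begin{equation}\label{eq:J}
    \frac12\|y-\hat y\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{H^{-1}(\Omega)}^2\qquad\text{subject to }y\ge0,
\end{equation}
where $\|u\|_{H^{-1}(\Omega)}=\|\nabla y\|_{L^2(\Omega)}$ is the energy norm of~\cite{Neumuller}. If $y$ is a temperature, the constraint prescribes a level below which it must not fall. Such constrained problems and their discretization are treated in~\cite{Gangl}.

Gander and Lu~\cite{GanderLu} analyzed the Dirichlet-Neumann (DN) and Neumann-Neumann (NN) methods for the problem without the constraint. Their convergence factors do not depend on the target. With the right relaxation parameter $\theta$, two iterations suffice in one dimension and for symmetric subdomains. They mention that constraints can be added to the problem, and we ask how much of their convergence theory can then be kept.

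Nonlinear DN methods have been studied mainly for smooth nonlinearities. In one dimension, a parameter tuned to the solution gives quadratic convergence~\cite{Chaouqui}. For semilinear equations in two and three dimensions, Engstr\"om~\cite{Engstrom} proved local linear convergence for small $\theta$, and modified NN methods are analyzed in~\cite{EngstromHansen}. These results need differentiable or locally Lipschitz interface operators. A related iteration converges for contact problems~\cite{Bayada}, where the constraint acts only on the interface. For obstacles in the volume, a convergent primal-dual decomposition method is given in~\cite{Attouch}. The DN method for~\eqref{eq:poisson}-\eqref{eq:J} can also be read as a generalized conditional gradient method~\cite{Bredies} with a strongly convex term. We will see that the gradient involved can have H\"older exponent no better than $\frac12$. For that exponent, the general complexity bounds~\cite{Ghadimi,Ito} give at best an error of order $1/n$ in the energy norm.

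In Section~\ref{sec:2}, we define the two methods for the constrained problem. In Section~\ref{sec:3}, we first show that for each $\theta$ there is a bounded target for which they oscillate forever with an error of order at least $\theta^2$ (Theorem~\ref{thm:lower}). We then prove a matching upper bound for the DN method with small $\theta$, in the mean square over the iterations (Theorem~\ref{thm:upper}). This gives the sharp rate $(\log n/n)^2$ for constant relaxation (Theorem~\ref{thm:rate}). Finally, for $d=2$, we show that it does not help to choose $\theta$ after seeing the target: one smooth target defeats the DN method for all $\theta\in(0,1)$ (Theorem~\ref{thm:smooth}). Section~\ref{sec:4} contains an explicit example and some comments.

\section{Optimality system: equation vs inequality}\label{sec:2}
We set $L:=-\Delta+\nu^{-1}$ and $f:=\nu^{-1}\hat y$. Without the constraint, the optimal state solves $Ly=f$. With it, the optimal state $y^*$ solves an obstacle problem, which we write in decomposed form.

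For $\alpha\in(0,1)$, let $\Omega_1$, $\Omega_2$ and $\Gamma$ be the parts of $\Omega$ where $x_1<\alpha$, $x_1>\alpha$ and $x_1=\alpha$. Let $V_i$ consist of the functions in $H^1(\Omega_i)$ that vanish on $\partial\Omega_i\setminus\Gamma$, and put
\[
    a_i(v,v'):=\int_{\Omega_i}\big(\nabla v\cdot\nabla v'+\nu^{-1}vv'\big),\qquad
    J_i(v):=\frac12\|v\|_i^2-\int_{\Omega_i}fv,
\]
with $\|v\|_i^2:=a_i(v,v)$. Then $y^*$ minimizes $J_1+J_2$ among the nonnegative functions in $H^1_0(\Omega)$. We denote its trace on $\Gamma$ by $g^*$.

The trace space is $\Lambda=H^{1/2}_{00}(\Gamma)$, with norm $\|\phi\|:=\min\{\|v\|_1: v\in V_1,\ v|_\Gamma=\phi\}$, and $\Lambda_+$ is its nonnegative cone. For $d=1$ we have $\Lambda=\R$, and integration over $\Gamma$ means evaluation. Replacing $\phi$ by $|\phi|$ or by $\phi^\pm:=\max(\pm\phi,0)$ does not increase the norm. Since $d\le3$, $\Lambda$ embeds in $L^4(\Gamma)$.

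For $g\in\Lambda_+$, the Dirichlet solution $y_i(g)$ minimizes $J_i$ among the nonnegative $v\in V_i$ with trace $g$. We write $E_i(g):=J_i(y_i(g))$. The multiplier $\lambda:=Ly_i(g)-f$ satisfies the Lewy-Stampacchia conditions
\begin{equation}\label{eq:LS}
    0\le\lambda\le f^-,\qquad \lambda\, y_i(g)=0.
\end{equation}
We recall their classical proof by penalization~\cite[Chapter IV]{KS}, which we need later. For $\eta>0$, let $y_i^\eta(g)\in V_i$ have trace $g$ and solve
\begin{equation}\label{eq:pen}
    Ly=f+f^-\beta(y),\qquad \beta(y):=\min\big(1,(1-y/\eta)^+\big).
\end{equation}
Testing with its negative part gives $y_i^\eta\ge0$. The variational inequality for $y_i$ then gives $\|y_i^\eta-y_i\|_i^2\le\int f^-\beta(y_i^\eta)y_i^\eta\le\eta\|f\|_{L^1}$. Hence $y^\eta_i\to y_i$ in $V_i$ and $Ly_i^\eta\rightharpoonup Ly_i$ in $L^2$, and~\eqref{eq:LS} follows. The same proof applies on $\Omega$, also when $a_2$ is multiplied by a positive constant.

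The outward flux $p_i(g)\in\Lambda'$ is defined by
\[
    \langle p_i(g),v\rangle:=a_i(y_i(g),v)-\int_{\Omega_i}\big(Ly_i(g)\big)v,\qquad v\in V_i,
\]
where the bracket acts on the trace of $v$. Expanding $J_i$ around $y_i(g)$ and using~\eqref{eq:LS}, we find
\begin{equation}\label{eq:sub}
    J_i(v)\ge E_i(g)+\langle p_i(g),v-g\rangle\qquad\text{for all }v\in V_i,\ v\ge0.
\end{equation}
This computation also shows that~\eqref{eq:LS} characterizes $y_i(g)$ among the nonnegative functions with trace $g$.

For $\{i,j\}=\{1,2\}$, the Neumann solution $z_i(g)$ minimizes $J_i(v)+\langle p_j(g),v\rangle$ among all nonnegative $v\in V_i$. We denote its trace by $T_i(g)$. By~\eqref{eq:sub}, for $\phi\in\Lambda_+$,
\begin{equation}\label{eq:crit}
    p_j(g)+p_i(\phi)\ge0\ \text{ and }\ \langle p_j(g)+p_i(\phi),\phi\rangle=0
    \quad\Longrightarrow\quad T_i(g)=\phi.
\end{equation}
Since $Ly^*\in L^2(\Omega)$, we have $p_1(g^*)+p_2(g^*)=0$, and thus $T_i(g^*)=g^*$. Starting from $g^0\in\Lambda_+$, the two methods are
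\begin{align}
    \text{DN:}\quad g^{n+1}&=(1-\theta)g^n+\theta T_2(g^n), &&0<\theta<1,\label{eq:DN}\\
    \text{NN:}\quad g^{n+1}&=(1-2\theta)g^n+\theta\big(T_1(g^n)+T_2(g^n)\big), &&0<\theta\le\tfrac12.\label{eq:NN}
\end{align}
For both, we measure the error of the subdomain iterates by
\[
    e_n^2:=\|y_1(g^n)-y^*\|_1^2+\|z_2(g^n)-y^*\|_2^2 .
\]

\begin{remark}
    Without the constraint, \eqref{eq:DN} and~\eqref{eq:NN} are the methods of~\cite{GanderLu}, the NN corrections being $\psi_i=y_i(g)-z_i(g)$. The NN method has several nonlinear extensions. We use~\eqref{eq:NN} because it keeps $g^n$ in $\Lambda_+$, so that the next Dirichlet problems are solvable.
\end{remark}

\begin{remark}
    A constraint $y\ge y_a$ with $y_a\in H_0^1(\Omega)$ and $\Delta y_a\in L^\infty(\Omega)$ reduces to our case by replacing $y$ with $y-y_a$ and $f$ with $f-Ly_a$.
\end{remark}

\section{Convergence analysis under the state constraint}\label{sec:3}
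Both iterations are positively homogeneous in $(f,g^0)$. We call the data \emph{normalized} if $\|f\|_{L^\infty}\le1$ and $\|g^0\|\le1$. Up to Theorem~\ref{thm:rate}, positive constants such as $c$ and $C$ depend only on $d$, $\alpha$ and $\nu$. The symmetric case $\alpha=\frac12$ is included throughout.

We begin with data for which the problem is one-dimensional. Let $s:=\prod_{j=2}^d\sin(\pi x_j)$ and $\omega^2:=\nu^{-1}+(d-1)\pi^2$, and take
\begin{equation}\label{eq:f1d}
    f=-s\ \text{ in }\Omega_1,\qquad f=\sigma s\ \text{ in }\Omega_2,\qquad \sigma>0.
\end{equation}
For $0\le\gamma\le\bar\gamma:=\omega^{-2}(\cosh(\omega\alpha)-1)$, one checks with~\eqref{eq:LS} that
\[
    y_1(\gamma s)=\omega^{-2}\Big(\cosh\big(\omega(x_1-\alpha+\ell)^+\big)-1\Big)s,\qquad \cosh(\omega\ell)=1+\omega^2\gamma,\quad \ell\ge0.
\]
The constraint is inactive inside $\Omega_2$. The fluxes are $p_1(\gamma s)=P(\gamma)s$ and $p_2(\gamma s)=(k\gamma-q)s$, where
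\[
    P(\gamma):=\sqrt{2\gamma+\omega^2\gamma^2},\quad k:=\omega\coth(\omega(1-\alpha)),\quad q:=\frac\sigma\omega\tanh\frac{\omega(1-\alpha)}2 .
\]
If $q\le P(\bar\gamma)$, then~\eqref{eq:crit} gives $T_i(\gamma s)=t_i(\gamma)s$ with
\begin{equation}\label{eq:t}
    t_1(\gamma)=P^{-1}\big((q-k\gamma)^+\big),\qquad t_2(\gamma)=\big(q-P(\gamma)\big)^+/k .
\end{equation}
Note that $P'(\gamma)\ge(2\gamma)^{-1/2}$. The contact set shortens $\Omega_1$ to a layer of width $\ell$, so that even a symmetric decomposition can behave like a very asymmetric one.

\begin{theorem}\label{thm:lower}
    For each of the methods~\eqref{eq:DN} and~\eqref{eq:NN}, and each $\theta$ in its range, there are normalized data such that $g^{n+2}=g^n$ for all $n$, and $e_n\ge c\theta^2$ for all odd $n$.
\end{theorem}

\begin{proof}
    Let $\gamma_*:=\delta\theta^2$, and choose $\sigma$ in~\eqref{eq:f1d} so that $q=P(\gamma_*)+k\gamma_*$. The two fluxes cancel at $\gamma_*s$, so $g^*=\gamma_*s$ by~\eqref{eq:sub}. Put $\hat\gamma:=\max(q/k,P^{-1}(q))>\gamma_*$. We fix $\delta>0$, independently of $\theta$, so small that $4k\sqrt\delta<1$, $\sigma\le1$, $\hat\gamma\le\bar\gamma$ and $\|\hat\gamma s\|\le1$.

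    The method now acts on $\gamma$ as a continuous map $\Phi$ of $[0,\hat\gamma]$ into itself. Both $t_i$ are nonincreasing and fix $\gamma_*$, so $\Phi(\gamma)>\gamma$ for $\gamma<\gamma_*$. The interval
    \[
        U:=\{\gamma\in[0,\hat\gamma]:\ \gamma<2\gamma_*,\ t_2(\gamma)>0\}
    \]
    is a relative neighborhood of $[0,\gamma_*]$. On $U$, all difference quotients of $\Phi$ are at most
    \[
        1-\frac{\theta}{k\sqrt{4\gamma_*}}=1-\frac1{2k\sqrt\delta}<-1.
    \]
    Hence $\Phi(\Phi(\gamma))<\gamma$ for $\gamma$ slightly below $\gamma_*$. Since $\Phi(\Phi(0))\ge0$, there is $\gamma_0\in[0,\gamma_*)$ with $\Phi(\Phi(\gamma_0))=\gamma_0$. The difference quotient of $\Phi$ between $\gamma_0$ and $\gamma_1:=\Phi(\gamma_0)>\gamma_0$ equals $-1$, so $\gamma_1\notin U$. Thus $\gamma_1\ge2\gamma_*$ or $t_2(\gamma_1)=0$. For $g^0=\gamma_0s$, the trace inequality gives $e_n\ge c\gamma_*$ for odd $n$ in both cases.
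\end{proof}

We now turn to general normalized data and show that the order $\theta^2$ is sharp for the DN method. The difference of two penalized Dirichlet solutions solves a linear equation with a potential. This potential can be large, but only where the state is small. The next lemma transfers this information to the interface.

For $0\le\mu\in L^\infty(\Omega_1)$, let $H_\mu\phi\in V_1$ solve $(L+\mu)v=0$ with trace $\phi$, and set
\[
    S_\mu(\phi,\chi):=a_1(H_\mu\phi,H_\mu\chi)+\int_{\Omega_1}\mu\,H_\mu\phi\,H_\mu\chi,\qquad N:=S_\mu-S_0 .
\]
We have $S_\mu(\phi,\phi)\ge S_0(\phi,\phi)=\|\phi\|^2$.

\begin{lemma}\label{lem:kernel}
    Suppose that some $Y\in V_1$ with trace $g'$ satisfies $Y\ge0$, $LY\ge-1$ and $\mu Y\le1$. Then $N$ has a symmetric integral kernel $K\ge0$ on $\Gamma\times\Gamma$, and
    \begin{align}
        \iint K(\xi,\xi')\phi(\xi')^2\dd\xi\dd\xi'&\le C\,S_\mu(\phi,\phi)&&\text{for all }\phi\in\Lambda,\label{eq:Ka}\\
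        \int_\Gamma K(\xi,\xi')\min\big(g'(\xi'),\varepsilon^2\big)\dd\xi'&\le2\varepsilon&&\text{for a.e. $\xi$ and all }\varepsilon>0.\label{eq:Kb}
    \end{align}
\end{lemma}

\begin{proof}
    Green's formula gives $N(\phi,\chi)=\int\mu\,H_0\phi\,H_\mu\chi$. By the maximum principle, $H_0$ and $H_\mu$ are positive and dominated by the Poisson integral of the half-space $t:=\alpha-x_1>0$. They therefore have nonnegative kernels, and so does the symmetric form $N$.

    For bounded $\chi\in\Lambda_+$, the function $r:=H_0\chi-H_\mu\chi\in H_0^1(\Omega_1)$ satisfies $0\le r\le H_0\chi$ and $Lr=\mu H_\mu\chi\in L^\infty$. It is thus $C^1$ up to $\Gamma$, and Green's formula shows that
    \begin{equation}\label{eq:Kr}
        \int_\Gamma K(\xi,\xi')\chi(\xi')\dd\xi'=\partial_tr(\xi).
    \end{equation}
    For $d\ge2$, take $\chi$ supported away from $\xi$ and bound $r$ by the Poisson integral of $\chi$. This gives $K(\xi,\xi')\le C|\xi-\xi'|^{-d}$, which is the kernel of the $H^{1/2}$ seminorm. The left side of~\eqref{eq:Ka} therefore equals
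    \[
        N(\phi,\phi)+\frac12\iint K(\xi,\xi')\big(\phi(\xi)-\phi(\xi')\big)^2\dd\xi\dd\xi'\le N(\phi,\phi)+C\|\phi\|^2 .
    \]
    For $d=1$ the double integral is zero. This proves~\eqref{eq:Ka}.

    For~\eqref{eq:Kb}, take $\chi=\min(g',\varepsilon^2)$. In the layer $\Omega_1\cap\{t<\varepsilon\}$, the function $W:=2\varepsilon t-t^2$ satisfies $W\ge0$ and $LW\ge2$. Where $t=\varepsilon$, we have $W=\varepsilon^2\ge H_0\chi\ge r$. The maximum principle gives $H_0\chi\le Y+W$ in the layer, and hence
    \[
        (L+\mu)r=\mu H_0\chi\le1+\mu W\le(L+\mu)W.
    \]
    A second use of the maximum principle gives $r\le W$. Thus $\partial_tr\le2\varepsilon$ on $\Gamma$, and we conclude by~\eqref{eq:Kr}.
\end{proof}

One DN step can increase $g$ by a large factor, but it always gives $g^{n+1}\ge(1-\theta)g^n$. Large relative increases must therefore be rare. We keep track of them with
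\[
    \Pi(g):=\int_\Gamma\log\big(1+\theta^{-4}g\big).
\]

\begin{lemma}\label{lem:step}
    Let $\|f\|_{L^\infty}\le1$, $0<\theta\le\frac12$ and $g,z,z'\in\Lambda_+$. Put $g':=(1-\theta)g+\theta z$, $w:=z'-z$, $p:=p_1(g)$ and $p':=p_1(g')$. There is a number $b\ge0$ such that, for every $\delta>0$,
    \begin{align}
        -\langle p'-p,z'-g'\rangle&\le-\tfrac\theta2b+C\theta\big(\|w\|^2+\|w\|^{3/2}\big),\label{eq:S1}\\
        \langle p'-p,g'-g\rangle&\le C\theta^2b+C\theta\|w\|^2+\delta\theta^{-3}\|w\|^4\notag\\
        &\qquad+C_\delta\,\theta^4\big(\Pi(g')-\Pi(g)+3\theta\big),\label{eq:S2}
    \end{align}
    where only $C_\delta$ depends on $\delta$.
\end{lemma}

\begin{proof}
    It suffices to prove this for the fluxes of the penalized solutions~\eqref{eq:pen}, with constants independent of $\eta$. Indeed, these fluxes converge weakly as $\eta\to0$, and~\eqref{eq:S1} bounds $b$, so we can pass to the limit along a subsequence.

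    Let $Y_0:=y_1^\eta(g)$ and $Y:=y_1^\eta(g')$, and define
    \[
        \mu:=f^-\,\frac{\beta(Y_0)-\beta(Y)}{Y-Y_0}\in[0,\eta^{-1}],
    \]
    with $\mu:=0$ where $Y=Y_0$. As $\beta$ is convex on $[0,\infty)$, we have $\mu Y\le\beta(0)-\beta(Y)\le1$. Thus Lemma~\ref{lem:kernel} applies. Moreover $(L+\mu)(Y-Y_0)=0$, so that
    \[
        \langle p'-p,\phi\rangle=S_\mu(g'-g,\phi),\qquad g'-g=\tfrac{\theta}{1-\theta}(z-g').
    \]
    We set $\zeta:=\min(z,z')-g'$ and $b:=S_\mu(\zeta,\zeta)\ge\|\zeta\|^2$. Then
    \[
        z-g'=\zeta+w^-,\qquad z'-g'=\zeta+w^+,\qquad \zeta^-\le g',\qquad w^-\le z\le g'/\theta .
    \]

    We first prove~\eqref{eq:S1}. Since $K\ge0$,
    \begin{align*}
        S_\mu(z-g',z'-g')&=b+S_\mu(\zeta,|w|)+S_\mu(w^-,w^+)\\
        &\ge b-\sqrt b\,\|w\|-\|w\|^2-N(\zeta^-,|w|).
    \end{align*}
    For $A>0$, distinguishing whether $\zeta^-(\xi')$ exceeds $A|w(\xi)|$ gives
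    \[
        \zeta^-(\xi')|w(\xi)|\le A^{-1}\zeta(\xi')^2+|w(\xi)|\min\big(g'(\xi'),A|w(\xi)|\big).
    \]
    We integrate against $K$, using~\eqref{eq:Ka} for the first term and~\eqref{eq:Kb} with $\varepsilon^2=A|w(\xi)|$ for the second. For a large fixed $A$, we get $N(\zeta^-,|w|)\le b/4+C\int_\Gamma|w|^{3/2}$. Hence
    \[
        S_\mu(z-g',z'-g')\ge b/2-2\|w\|^2-C\|w\|^{3/2},
    \]
    which gives~\eqref{eq:S1}.

    For~\eqref{eq:S2}, we start from
    \begin{equation}\label{eq:Q}
        \langle p'-p,g'-g\rangle\le4\theta^2S_\mu(\zeta+w^-,\zeta+w^-)\le8\theta^2\big(b+\|w\|^2+N(w^-,w^-)\big).
    \end{equation}
    Let $\rho:=\min(g',\theta^2)^{2/3}$ and $\varepsilon_j^2:=2^{-j}\theta^2$. Then $\rho\le2\sum_{j\ge0}\varepsilon_j^{-2/3}\min(g',\varepsilon_j^2)$, so~\eqref{eq:Kb} yields
    \[
        \int_\Gamma K(\xi,\xi')\rho(\xi')\dd\xi'\le4\sum_{j\ge0}\varepsilon_j^{1/3}\le C\theta^{1/3}.
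    \]
    Since $w^-=0$ where $\rho=0$, the Schur test with weight $\rho$ gives
    \[
        \theta^2N(w^-,w^-)\le C\int_{\{g'>0\}}\theta^{7/3}\frac{(w^-)^2}{\rho}.
    \]
    Where $g'\ge\theta^2$, the integrand is at most $\theta w^2$. Where $g'\le\theta^4$, it is at most $\theta^{1/3}(g')^{4/3}\le\theta^5$. In the remaining region, $w^-\le z$ and Young's inequality bound it by
    \[
        \big(\theta^{-3}w^4\big)^{1/3}\Big(\frac{\theta^5z}{g'}\Big)^{2/3}\le\delta\theta^{-3}w^4+C_\delta\,\theta^4\frac{\theta z}{g'+\theta^4}.
    \]
    Finally, on all of $\Gamma$,
    \[
        0\le\frac{\theta z}{g'+\theta^4}\le1-(1-\theta)\frac{g+\theta^4}{g'+\theta^4}\le\log\frac{g'+\theta^4}{g+\theta^4}+2\theta .
    \]
    We integrate, use $\Lambda\subset L^4(\Gamma)$ and rescale $\delta$. Inserting the result in~\eqref{eq:Q} proves~\eqref{eq:S2}.
\end{proof}

With these two estimates, we can bound the error of the DN method.

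\begin{theorem}\label{thm:upper}
    There is $\theta_0\in(0,\frac12]$, depending only on $d$, $\alpha$ and $\nu$, such that the DN method with $0<\theta\le\theta_0$ and normalized data satisfies
    \[
        \frac1n\sum_{m=n}^{2n-1}e_m^2\le C\theta^4\qquad\text{whenever}\quad n\ge\frac{28}\theta\log\frac1\theta .
    \]
\end{theorem}

\begin{proof}
    We use the energy error and the usual gap of conditional gradient methods,
    \begin{align*}
        R(g)&:=E_1(g)+E_2(g)-J_1(y^*)-J_2(y^*),\\
        G(g)&:=E_2(g)+\langle p_1(g),g\rangle-D(g),
    \end{align*}
    where $D(g):=J_2(z_2(g))+\langle p_1(g),T_2(g)\rangle$ is the minimal value in the Neumann problem. Inequality~\eqref{eq:sub} with $i=1$ and $v=y^*$ gives $R\le G$. By strong convexity, $2R\ge\sum_i\|y_i(g)-y^*\|_i^2$ and $2G\ge\|y_2(g)-z_2(g)\|_2^2$. Therefore
    \begin{equation}\label{eq:eG}
        e_n^2\le8\,G(g^n).
    \end{equation}

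    Consider one step from $g$ to $g'$, and let primes denote quantities evaluated at $g'$. We apply Lemma~\ref{lem:step} with $z=T_2(g)$ and $z'=T_2(g')$. Convexity of $E_2$ gives
    \begin{equation}\label{eq:conv}
        E_2(g')+\langle p,g'\rangle\le D+(1-\theta)G .
    \end{equation}
    Strong convexity and the trace inequality give $J_2(z_2(g'))+\langle p,z'\rangle\ge D+3c_0\|w\|^2$ for some $c_0>0$. Subtracting this from~\eqref{eq:conv}, we obtain
    \[
        G'\le(1-\theta)G-3c_0\|w\|^2-\langle p'-p,z'-g'\rangle .
    \]
    We insert~\eqref{eq:S1} and use $C\theta\|w\|^{3/2}\le c_0\|w\|^2+C_0\theta^4$. If $\theta_0$ is small enough, this gives
    \begin{equation}\label{eq:A}
        G'+c_0\|w\|^2+\tfrac\theta2b\le(1-\theta)G+C_0\theta^4 .
    \end{equation}
    Squaring yields
    \begin{equation}\label{eq:B}
        (G')^2+c_0^2\|w\|^4\le(1-\theta)G^2+2C_0\theta^4G+C_0^2\theta^8 .
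    \end{equation}
    Next, \eqref{eq:sub} gives $E_1(g')\le E_1(g)+\langle p',g'-g\rangle$. Adding~\eqref{eq:conv}, we find
    \begin{equation}\label{eq:C}
        R'\le R-\theta G+\langle p'-p,g'-g\rangle .
    \end{equation}

    We bound the last term by~\eqref{eq:S2} with $\delta=c_0^2/(4C_0)$, and define
    \[
        \mathcal L:=R+A\theta G+\frac{G^2}{4C_0\theta^3}.
    \]
    Add to~\eqref{eq:C} the inequality~\eqref{eq:A} multiplied by $A\theta$ and the inequality~\eqref{eq:B} divided by $4C_0\theta^3$. The terms in $\|w\|^4$ cancel. For a large fixed $A$, the terms in $b$ and $\|w\|^2$ are absorbed. What remains is
    \[
        \mathcal L'\le R-\tfrac\theta2G+(1-\theta)(\mathcal L-R)+C_\delta\theta^4(\Pi'-\Pi)+C\theta^5 .
    \]
    Put $\mathcal M:=\mathcal L-C_\delta\theta^4\Pi$. Since $R\le G$, it follows that
    \begin{equation}\label{eq:M}
        \mathcal M'\le\mathcal M-\tfrac\theta4\mathcal L-\tfrac\theta4G+C\theta^5 .
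    \end{equation}

    For normalized data, $G(g^0)\le C$ and $\mathcal M(g^0)\le C\theta^{-3}$. By~\eqref{eq:A} and~\eqref{eq:eG}, $\|g^n\|\le C$ for all $n$. Jensen's inequality then gives $0\le\Pi(g^n)\le C\log(1/\theta)$, and so $\mathcal M(g^{2n})\ge-C\theta^4\log(1/\theta)$. On the other hand, $\mathcal L\ge\mathcal M$, so~\eqref{eq:M} and the assumption on $n$ give
    \[
        \mathcal M(g^n)\le C\theta^{-3}(1-\theta/4)^n+C\theta^4\le C\theta^4 .
    \]
    Summing~\eqref{eq:M} and using $\mathcal L\ge0$, we arrive at
    \[
        \frac\theta4\sum_{m=n}^{2n-1}G(g^m)\le C\theta^4\log\frac1\theta+Cn\theta^5\le Cn\theta^5 .
    \]
    The claim follows from~\eqref{eq:eG}.
\end{proof}

We can now optimize over $\theta$. Let
\[
    \mathcal W_n:=\inf_\theta\ \sup_{(f,g^0)\text{ normalized}}\Big(\frac1n\sum_{m=n}^{2n-1}e_m^2\Big)^{1/2},
\]
where the parameter $\theta$ is constant during the iteration but may depend on $n$.

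\begin{theorem}\label{thm:rate}
    For all sufficiently large $n$, the DN method satisfies
    \[
        c\Big(\frac{\log n}n\Big)^2\le\mathcal W_n\le C\Big(\frac{\log n}n\Big)^2 .
    \]
    The lower bound also holds for the NN method~\eqref{eq:NN}.
\end{theorem}

\begin{proof}
    The upper bound is Theorem~\ref{thm:upper} with $\theta=28\log n/n$. If $\theta\ge\log n/(8n)$, the lower bound follows from Theorem~\ref{thm:lower}. For smaller $\theta$, take $f=0$ and $g^0=s/\|s\|$. Then $y^*=0$, and~\eqref{eq:crit} gives $T_i(\gamma s)=0$ for all $\gamma\ge0$. For both methods and all $m<2n$, we get $e_m\ge\|g^m\|\ge(1-2\theta)^{2n}\ge\exp(-8n\theta)\ge1/n$.
\end{proof}

\begin{remark}\label{rem:var}
    Inequality~\eqref{eq:A} also bounds each single iterate, by $e_n^2\le C((1-\theta)^n+\theta^3)$. It concerns only one step, so it remains valid for varying parameters $\theta_n\le\theta_0$. The DN method therefore converges for every bounded target if $\theta_n\to0$ and $\sum\theta_n=\infty$. The choice $\theta_n=\min(\theta_0,4/n)$ gives $e_n=O(n^{-3/2})$.
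\end{remark}

The target in Theorem~\ref{thm:lower} depends on $\theta$. One could still hope that each smooth target admits a small parameter giving local convergence, as in the semilinear case~\cite{Engstrom}. In two dimensions this is false.

\begin{theorem}\label{thm:smooth}
    Let $d=2$, $\alpha\in(0,1)$ and $\nu>0$. There is a target $\hat y\in C_c^\infty(\Omega)$ such that, for every $\theta\in(0,1)$, every neighborhood of $g^*$ in $\Lambda_+$ contains an orbit of the DN method of minimal period two.
\end{theorem}

\begin{proof}
    \emph{Step 1: a criterion for a cycle.} Put $M:=(2-\theta)/(1-\theta)\in(2,\infty)$. Let $v$ minimize
    \begin{equation}\label{eq:weighted}
        \frac12\|v\|_1^2+\frac M2\|v\|_2^2-\int_\Omega fv
    \end{equation}
    among the nonnegative functions in $H_0^1(\Omega)$, and let $g:=v|_\Gamma$. Then $v=y_1(g)$ in $\Omega_1$ and $Mv=y_2(Mg)$ in $\Omega_2$. The multiplier of~\eqref{eq:weighted} is a bounded function, so $p_1(g)+p_2(Mg)=0$. By~\eqref{eq:crit}, $T_2(g)=Mg$, and the DN step maps $g$ to $(M-1)g=g/(1-\theta)$. If
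    \begin{equation}\label{eq:cycle}
        g\ne0\qquad\text{and}\qquad p_1\big((M-1)g\big)+p_2(0)\ge0,
    \end{equation}
    then $T_2((M-1)g)=0$, and the next step returns to $g$.

    In Steps 2 and 3 we fix $j\ge1$ and construct a source, supported in a prescribed strip, for which~\eqref{eq:cycle} holds for all $M\in[2+1/j,2+j]$. All estimates there are uniform in this range of $M$. By \emph{the four solutions} we mean $v$, $y_1((M-1)g)$, $y_2(0)$ and $y^*$. The last one solves~\eqref{eq:weighted} with $M=1$.

    \emph{Step 2: a one-dimensional profile.} Consider the same problems for the operator $-\partial_\tau^2$ on $(-2,2)$, with interface $\tau=0$. Take the source $F=\sigma>0$ on $(0,1)$ and $F=-1$ elsewhere. For small $\sigma$ and a small interface value $\gamma$, the two Dirichlet solutions are piecewise quadratic, with supports $[-\sqrt{2\gamma},0]$ and $[0,\sqrt{1+\sigma+2\gamma}]$. Their fluxes are
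    \[
        P_1(\gamma)=\sqrt{2\gamma},\qquad P_2(\gamma)=\sqrt{1+\sigma+2\gamma}-1-\sigma .
    \]
    The interface value $\gamma$ of $v$ solves $P_1(\gamma)+P_2(M\gamma)=0$, so $0<\sqrt{2\gamma}\le\sigma$. Since $P_2'\le1$, for small $\sigma$ we have
    \begin{equation}\label{eq:strict}
        P_1\big((M-1)\gamma\big)+P_2(0)\ge\sqrt{2\gamma}\,\Big(\sqrt{M-1}-1-\frac{M\sigma}2\Big)>0 .
    \end{equation}
    We also take $\sigma$ so small that the four solutions vanish for $|\tau|\ge\frac32$.

    These solutions depend continuously on $F\in L^2$ in the maximum norm. On each side of the interface, their second derivatives are bounded by $\|F\|_{L^\infty}$. For uniformly bounded sources, the fluxes are thus continuous in $F$ as well. Moreover, suppose that the source is at most $-\frac12$ for $\frac32\le|\tau|\le2$ and that a solution is at most $\frac1{64}$ at $|\tau|=\frac32$. Comparison with $\frac14((\frac74-|\tau|)^+)^2$ then shows that it vanishes for $|\tau|\ge\frac74$.

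    We can therefore smooth the jumps of $F$ and extend it to $F\in C_c^\infty(-3,3)$ so that the following hold. First, $F\le0$ for $|\tau|\ge\frac32$. Second, $\gamma$ and the left side of~\eqref{eq:strict} remain bounded below by a positive constant. Third, for all small $\varepsilon\ge0$, the four solutions for the sources $F\pm\varepsilon$ vanish for $|\tau|\ge\frac74$.

    \emph{Step 3: a thin cell in two dimensions.} Given an interval $I=(a,a')\subset(\frac14,\frac34)$ and a small $h>0$, define for $x_2\in I$
    \[
        Q:=(x_2-a)(a'-x_2),\qquad B:=\exp(-1/Q),\qquad \ell:=hQ^2,\qquad \tau:=\frac{x_1-\alpha}{\ell}.
    \]
    Let $f:=B\ell^{-2}F(\tau)$ for $x_2\in I$ and $f:=0$ otherwise. Then $f\in C_c^\infty(\Omega)$. The quantities $\ell^2B''/B$, $\ell\ell'B'/B$, $(\ell')^2$, $\ell\ell''$ and $\ell^2/\nu$ are all $O(h^2)$, uniformly on $I$.

    Take one of the four problems, and let $Y^\pm$ be its one-dimensional solutions for the sources $F\pm\varepsilon$, extended by zero. The chain rule gives
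    \[
        L\big(BY^\pm(\tau)\big)=B\ell^{-2}\big(-(Y^\pm)''(\tau)+O(h^2)\big)\qquad\text{for a.e. }|\tau|<2 .
    \]
    For~\eqref{eq:weighted}, the transmission condition on $\Gamma$ holds exactly. Hence, for $h$ small compared with $\varepsilon$, the function $BY^+$ is a nonnegative supersolution, and $BY^-$ is a subsolution on the set where it is positive. By the comparison principle for obstacle problems, the two-dimensional solution lies between $BY^-$ and $BY^+$. Here we treat $v$ first, which orders the boundary data for $y_1((M-1)g)$.

    Consequently, the four solutions vanish for $x_2\notin I$. After division by $B$, they converge uniformly to their one-dimensional counterparts as $h\to0$. In particular, $g\neq0$ for small $h$.

    To compare the fluxes, fix $\bar x_2\in I$. We use the coordinates $X=(x-(\alpha,\bar x_2))/\ell(\bar x_2)$ and divide all solutions by $B(\bar x_2)$. For $X\in(-1,1)^2$, the ratios $B/B(\bar x_2)$ and $\ell/\ell(\bar x_2)$ are $1+O(h)$, uniformly in $\bar x_2$. The rescaled solutions thus converge uniformly to the one-dimensional ones, and their Laplacians are bounded on each side of the interface by~\eqref{eq:LS}.

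    The function $v(-X_1,X_2)+Mv(X_1,X_2)$, for $X_1>0$, has zero normal derivative and trace $(1+M)g$ at $X_1=0$. Even reflection and interior estimates bound the rescaled $g$ in $C^{1,1/2}(-\frac12,\frac12)$. The boundary estimates for the Dirichlet problem~\cite[Section 8.11]{GT} then bound the rescaled $y_1((M-1)g)$ and $y_2(0)$ in $C^{1,1/2}$ near $X=0$. By interpolation, their gradients at $X=0$ converge too. This means that
    \[
        \ell B^{-1}\Big(p_1\big((M-1)g\big)+p_2(0)\Big)
    \]
    converges uniformly on $I$ to the left side of~\eqref{eq:strict}. For small $h$, the sum of the fluxes is therefore positive on $I$. It vanishes outside $\bar I$, and the two end points have zero capacity. Thus~\eqref{eq:cycle} holds.

    \emph{Step 4: superposition.} Choose intervals $I_j\subset(\frac14,\frac34)$ with disjoint closures. Let $f_j$ be the source of Step 3 for $j$ and $I_j$, with all supports in one compact subset of $\Omega$. Let $g_j^*$ be the trace of the corresponding optimal state. Choose $c_j>0$ with $c_j\|f_j\|_{C^j}\le2^{-j}$, and put $f:=\sum_jc_jf_j$. Then $\hat y=\nu f\in C_c^\infty(\Omega)$.

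    The solutions, multipliers and fluxes constructed for different $j$ are supported in disjoint strips. The conditions~\eqref{eq:LS} and~\eqref{eq:crit} are therefore preserved when we add them. In particular, $g^*=\sum_jc_jg_j^*$. Given $\theta$, every large $j$ satisfies $M\in[2+1/j,2+j]$. If $g_j$ is the trace from Step 1 for $f_j$, the DN method alternates between
    \[
        g^*+c_j(g_j-g_j^*)\qquad\text{and}\qquad g^*+c_j\big((M-1)g_j-g_j^*\big).
    \]
    Testing~\eqref{eq:weighted} against zero gives $\|g_j\|+\|g_j^*\|\le C\|f_j\|_{L^2}$ with $C$ independent of $j$. Both points therefore tend to $g^*$ as $j\to\infty$.
\end{proof}

\section{An explicit example}\label{sec:4}
The oscillation can be checked by hand in the most favorable setting of~\cite{GanderLu}. Take $d=1$, $\nu=1$, $\alpha=\frac12$ and $\theta=\frac12$, so that the unconstrained DN method converges in two iterations. Here $P(\gamma)=\sqrt{2\gamma+\gamma^2}$ and $k=\coth\frac12$. We choose
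\[
    q=P(0.005)+0.015\,k\approx0.1326,
\]
which corresponds to $\hat y=-1$ on $\Omega_1$ and $\hat y=q\coth\frac14\approx0.541$ on $\Omega_2$. By~\eqref{eq:t}, $t_2(0.005)=0.015$. Since $P(0.01)\approx0.1418>q$, we also have $t_2(0.01)=0$. The interface values thus alternate exactly between $0.005$ and $0.01$, while $g^*\approx0.0069$.

In summary, one state constraint is enough to destroy both the finite termination and the linear convergence of the unconstrained theory. For bounded targets and constant relaxation, the best worst-case rate of the DN method is $(\log n/n)^2$ in the mean square sense. For the NN method we have proved only the lower bound. Our constants depend on $\nu$, and the periodic orbits are not claimed to be attracting. Decreasing parameters restore the convergence of the DN method by Remark~\ref{rem:var}, but we do not know the best rate that varying parameters can achieve.

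\end{document}
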